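\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithmicx,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newdefinition{rmk}{Remark}[section]
\newdefinition{cor}{Corollary}[section]
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short proof of the regret bound for DSTAdam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adam-type algorithms are usually analyzed in the online convex setting by solving the momentum recursion for the gradient and expanding the momentum into a sum over all past gradients. The first operation disturbs a telescoping sum when the momentum parameter varies, and the second leads to long estimates of nested sums. Both occur in the analysis of DSTAdam, the transition scheme from Adam to SGD of Zeng, Liu, Jiang and Xu. We prove their regret bound without either operation. Two squares are expanded, and the two resulting error terms are bounded together by the variance identity for a convex combination. The proof is self-contained and covers every momentum schedule allowed in the original statement, monotone or not. It also removes the factor $(1-\beta_1)^{-1}$ from two terms of the bound, and lowers $(1-\beta_1)^{-3}$ to $(1-\beta_1)^{-1}$ in the other two.
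\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{S:1}

Most neural networks are trained by stochastic gradient descent (SGD) \cite{robbins} or by one of its adaptive relatives. Duchi et al.\ \cite{duchi} and McMahan and Streeter \cite{mcmahan} gave each coordinate its own learning rate, and Kingma and Ba \cite{kingma} combined such rates with momentum in Adam. Reddi et al.\ \cite{reddi} showed that Adam can have linear regret, and introduced AMSGrad and AdamNC, whose learning rates never increase. Keskar and Socher \cite{keskar} and Luo et al.\ \cite{luo} designed methods that begin as Adam and end as SGD. In this line of work, Zeng et al.\ \cite{zeng} proposed DSTAdam, whose learning rate interpolates between those of the two algorithms. Their main theorem is a data-dependent regret bound for any momentum schedule with $\beta_{1t}\le\beta_1<1$.

The proof in \cite{zeng} follows the pattern of \cite{kingma,reddi}. It divides a one-step inequality by $1-\beta_{1t}$, and later replaces $\beta_{1t}$ by $\beta_1$ in front of a difference that can have either sign \cite[(A.11)]{zeng}. Phuong and Phong \cite{phuong} had pointed out that this step is unjustified in the analysis of AMSGrad. The revised version of \cite{reddi} repairs it with a correction term, which enlarges the bound, and Savarese \cite{savarese} avoids it for AdaBound by using a nonincreasing schedule. The simplest related analysis known to us is that of Alacaoglu et al.\ \cite{alacaoglu}, which remains in use \cite{zhang}. They decompose the gradient before using the projection, and obtain sublinear regret even for constant momentum. Their argument estimates three sums and then, separately, the squared momenta. It treats constant and nonincreasing schedules, so it does not cover the hypotheses of \cite{zeng}.

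In this paper, we prove the theorem of \cite{zeng} in full from two identities for the momentum update. With $e_t=g_t-m_{t-1}$, they read
\begin{align}
g_t&=m_t+\beta_{1t}e_t, \label{eq:split}\\
m_t^2+\beta_{1t}(1-\beta_{1t})e_t^2&=\beta_{1t}m_{t-1}^2+(1-\beta_{1t})g_t^2. \label{eq:var}
\end{align}
By \eqref{eq:split}, the usual analysis of online gradient descent \cite{zinkevich} leaves the error $m_t^2+\beta_{1t}e_t^2$, and \eqref{eq:var} bounds this error in a single summation. Neither identity is new. Wang et al.\ \cite{wang} use the splitting \eqref{eq:split} for an optimistic variant of AMSGrad and keep the norms of $e_t$ in their bound; it also appears in \cite{caldas}. Identity \eqref{eq:var} is the textbook variance identity \cite[Chapter~2]{bauschke}, and without its term in $e_t^2$ it becomes the familiar Jensen bound for $m_t^2$. Our contribution is to keep that term and use it to absorb the remainder of the splitting.

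\section{Preliminaries}
\label{S:2}

\noindent\textbf{Notation.} Products, quotients and powers of vectors are taken coordinatewise, and $[T]=\{1,\dots,T\}$. We write $g_{t,i}$ for coordinate $i$ of $g_t$, and $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$. For $w\in\mathbb R^d$ with positive entries, let $\|x\|_w^2=\sum_i w_ix_i^2$. Given a nonempty closed convex set $\mathcal F\subset\mathbb R^d$, the projection $p=\Pi_{\mathcal F,\operatorname{diag}(w)}(y)$ is the point of $\mathcal F$ nearest to $y$ in this norm. For $u\in\mathcal F$, first-order optimality gives $\langle w(y-p),p-u\rangle\ge0$. Expanding $\|(y-p)+(p-u)\|_w^2$ then yields the standard inequality
\begin{equation}\label{eq:proj}
\|p-u\|_w^2\le\|y-u\|_w^2 .
\end{equation}

\noindent\textbf{Optimization problem.} At round $t$ of online convex optimization \cite{zinkevich}, the algorithm chooses $\theta_t$ in a compact convex set $\mathcal F$, and a differentiable convex loss $f_t$ is revealed. With $\theta^*$ a minimizer of $\sum_{t=1}^Tf_t$ over $\mathcal F$, the regret is
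\[
R(T)=\sum_{t=1}^T\bigl(f_t(\theta_t)-f_t(\theta^*)\bigr).
\]

\noindent\textbf{An overview of regret analyses.} The update of an Adam-type method controls $\langle m_t,\theta_t-\theta^*\rangle$, whereas the regret calls for $\langle g_t,\theta_t-\theta^*\rangle$. Table~\ref{table:1} lists ways of passing from one to the other; its first three rows were developed for AMSGrad, AdamNC or AdaBound. The third column is the resulting coefficient of $D_\infty^2\sum_{t,i}\beta_{1t}/\eta_{t,i}$, where $D_\infty$ bounds the diameter of $\mathcal F$ and $\eta_t$ is the learning rate. The theorem of \cite{zeng} asserts the coefficient $\frac12(1-\beta_1)^{-1}$ for arbitrary schedules.

\begin{table}[!ht]
\centering
\small
\caption{Some treatments of the momentum}\label{table:1}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline Method & Schedule $\beta_{1t}$ & Coefficient & Reference\\
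\hline Division by $1-\beta_{1t}$, with correction & arbitrary & $(1-\beta_1)^{-2}$ & \cite{reddi}\\
\hline Division by $1-\beta_{1t}$ & nonincreasing & $\frac12(1-\beta_1)^{-1}$ & \cite{savarese}\\
\hline Summation by parts & nonincreasing & $0$ if $\beta_{1t}\equiv\beta_1$ & \cite{alacaoglu}\\
\hline Identities \eqref{eq:split} and \eqref{eq:var} & arbitrary & $\frac12$ & this paper\\
\hline
\end{tabular}
\end{table}

\section{DSTAdam algorithm}
\label{S:3}

Algorithm~\ref{alg:dst} recalls the method in the form analyzed in \cite{zeng}.

\begin{algorithm}[htbp]
\caption{DSTAdam \cite{zeng}}\label{alg:dst}
\textbf{Input:} $\theta_1\in\mathcal F$, $\alpha>0$, $0\le r_l\le r_u$, and sequences $\{\rho_t\}$, $\{\beta_{1t}\}$, $\{\beta_{2t}\}$ in $[0,1]$.\\
\textbf{Initialize:} $m_0=v_0=0$.
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\State $g_t=\nabla f_t(\theta_t)$
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
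\State $v_t=\beta_{2t}v_{t-1}+(1-\beta_{2t})g_t^2$
\State $r_t=(r_u-r_l)(1-t/T)+r_l$
\State $\hat\eta_t=\rho_t\alpha/\sqrt{v_t}+(1-\rho_t)r_t$ and $\eta_t=\hat\eta_t/\sqrt t$
\State $\theta_{t+1}=\Pi_{\mathcal F,\operatorname{diag}(\eta_t^{-1})}(\theta_t-\eta_tm_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Steps 6 and 7 are defined only when $v_t$ and $\eta_t$ have positive entries. As in \cite{zeng}, this is understood throughout.

\begin{rmk}
Identities \eqref{eq:split} and \eqref{eq:var} follow by substituting step 3; in \eqref{eq:var} the cross terms $\pm2\beta_{1t}(1-\beta_{1t})m_{t-1}g_t$ cancel. Moreover $r_l\le r_t\le r_u$, so if $\rho_t\le\rho$, then step 6 gives
\begin{equation}\label{eq:rate}
(1-\rho)r_l\le\hat\eta_{t,i}\le\frac{\alpha\rho}{\sqrt{v_{t,i}}}+r_u .
\end{equation}
\end{rmk}

\section{Convergence Analysis of DSTAdam}
\label{S:4}

The following theorem contains \cite[Theorem~4.1]{zeng}, whose conclusion is \eqref{eq:orig}. It is proved in Appendix~\ref{app:A}.

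\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg:dst} with $\rho_t\le\rho<1$ and $\beta_{1t}\le\beta_1<1$ for all $t\in[T]$. Suppose that $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\mathcal F$, and that for some $\zeta>0$ and every $i\in[d]$,
\[
\begin{aligned}
&\textbf{\upshape(C1)}\quad \sqrt{t\,v_{t,i}}\ge\zeta^{-1}\|g_{1:t,i}\|_2 &&\text{for } t\in[T],\\
&\textbf{\upshape(C2)}\quad \eta_{t,i}\le\eta_{t-1,i} &&\text{for } 2\le t\le T.
\end{aligned}
\]
Then
\begin{equation}\label{eq:new}
\begin{split}
R(T)\le{}&\frac{\sqrt TD_\infty^2}{2}\sum_{i=1}^d\hat\eta_{T,i}^{-1}
+\frac{D_\infty^2}{2}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\sqrt t}{\hat\eta_{t,i}}\\
&+\frac{\alpha\rho\zeta}{1-\beta_1}\sum_{i=1}^d\|g_{1:T,i}\|_2
+\frac{r_u}{2(1-\beta_1)}\sum_{i=1}^d\sum_{t=1}^T\frac{g_{t,i}^2}{\sqrt t}.
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:orig}
\begin{split}
R(T)\le{}&\frac{\sqrt TD_\infty^2}{2(1-\beta_1)}\sum_{i=1}^d\hat\eta_{T,i}^{-1}
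+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\sqrt t}{\hat\eta_{t,i}}\\
&+\frac{2\alpha\rho\zeta}{(1-\beta_1)^3}\sum_{i=1}^d\|g_{1:T,i}\|_2
+\frac{r_u\sqrt{1+\log T}}{(1-\beta_1)^3}\sum_{i=1}^d\|g_{1:T,i}^2\|_2 .
\end{split}
\end{equation}
\end{thm}

Conditions (C1) and (C2) are those of \cite{zeng}, where they are written out using
\[
v_{t,i}=\sum_{j=1}^t\Bigl(\prod_{k=1}^{t-j}\beta_{2(t-k+1)}\Bigr)(1-\beta_{2j})g_{j,i}^2
\qquad\text{and}\qquad \eta_{t,i}^{-1}=\sqrt t\,\hat\eta_{t,i}^{-1}.
\]
The bound on the gradients assumed there is not needed for the theorem. The two corollaries of \cite{zeng} also follow, with smaller constants.

\begin{cor}\label{cor:1}
If $r_l>0$ and $\beta_{1t}=\beta_1\lambda^{t-1}$ with $0<\lambda<1$, then the second term of \eqref{eq:new} is at most
\[
\frac{\beta_1dD_\infty^2}{2r_l(1-\rho)(1-\lambda)^2}.
\]
\end{cor}

\begin{cor}\label{cor:2}
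If $r_l>0$ and $\beta_{1t}=\beta_1/t$, then the second term of \eqref{eq:new} is at most
\[
\frac{\beta_1dD_\infty^2\sqrt T}{r_l(1-\rho)}.
\]
\end{cor}

\begin{rmk}
Let $r_l>0$ and $\|g_t\|_\infty\le G_\infty$ for all $t$. By \eqref{eq:rate} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the other three terms of \eqref{eq:new} add up to at most
\[
\left(\frac{D_\infty^2}{2r_l(1-\rho)}+\frac{\alpha\rho\zeta G_\infty+r_uG_\infty^2}{1-\beta_1}\right)d\sqrt T .
\]
Hence $R(T)=\mathcal O(\sqrt T)$ for both schedules, provided the constants do not depend on $T$. The same substitution in \eqref{eq:orig} gives only $\mathcal O(\sqrt{T\log T})$. The corresponding removal of the logarithm for AMSGrad is noted in \cite{reddi,alacaoglu}.
\end{rmk}

\section{Example}
\label{S:5}

The bounds of \cite{alacaoglu} for constant momentum have no counterpart of the second term of \eqref{eq:new}. The following example, which is not used in the proof, shows that this term cannot be deleted under the hypotheses of Theorem~\ref{thm:main}.

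Take $\mathcal F=[0,1]$, $\theta_1=0$, $\alpha=r_l=r_u=1$, $\rho_t=1/2$ and $\beta_{2t}=1-1/t$. Let $f_t(\theta)=g_t\theta$, where the pair $(g_t,\beta_{1t})$ runs periodically through
\[
(1,\,0),\qquad(-1,\,3/4),\qquad(-1,\,3/4).
\]
Then $v_t=\hat\eta_t=1$, so (C1) holds with $\zeta=1$, and (C2) holds as well. The momentum runs through the positive values $1$, $1/2$, $1/8$, which keeps $\theta_t=0$ for all $t$. When $3$ divides $T$, we have $\theta^*=1$ and $R(T)=T/3$, while the first, third and fourth terms of \eqref{eq:new} are $\mathcal O(\sqrt T)$.

\section{Conclusion}
\label{S:6}

We have derived the regret bound of DSTAdam, with smaller constants, by adding two one-step identities to the analysis of online gradient descent. The proof never divides by $1-\beta_{1t}$, so the telescoping sum needs no repair. It never expands $m_t$ in past gradients, so there are no products of momentum parameters, geometric series or nested time sums. Unlike summation by parts, it needs no estimate of $\theta_{t+1}-\theta_t$ or of a boundary term. Up to inequality \eqref{eq:generic}, it uses only that the learning rates are positive and nonincreasing, so that inequality holds for AMSGrad and AdamNC too.

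\newpage
\section*{Appendices}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

We begin with two lemmas, each obtained by summing a one-step inequality. The second is the usual AdaGrad estimate \cite{auer,duchi}. Recall that $e_t=g_t-m_{t-1}$.

\begin{lem}\label{lem:1}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\sum_{t=1}^T\Bigl(\|m_t\|_{\eta_t}^2+\beta_{1t}\|e_t\|_{\eta_t}^2\Bigr)\le\frac1{1-\beta_1}\sum_{t=1}^T\|g_t\|_{\eta_t}^2 .
\]
\end{lem}

\begin{pf}
Put $\eta_0=\eta_1$. Multiply \eqref{eq:var} by $\eta_t$ and add the coordinates. Since $0\le\beta_{1t}\le\beta_1$ and $\eta_t\le\eta_{t-1}$,
\[
\|m_t\|_{\eta_t}^2+(1-\beta_1)\beta_{1t}\|e_t\|_{\eta_t}^2\le\beta_1\|m_{t-1}\|_{\eta_{t-1}}^2+\|g_t\|_{\eta_t}^2 .
\]
Sum over $t$. As $m_0=0$, the first terms on the right total at most $\beta_1\sum_{t=1}^T\|m_t\|_{\eta_t}^2$. Move this to the left and divide by $1-\beta_1$. \qed
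\end{pf}

\begin{lem}\label{lem:2}
Under the hypotheses of Theorem~\ref{thm:main}, for every $i\in[d]$,
\[
\sum_{t=1}^T\eta_{t,i}g_{t,i}^2\le2\alpha\rho\zeta\|g_{1:T,i}\|_2+r_u\sum_{t=1}^T\frac{g_{t,i}^2}{\sqrt t}.
\]
\end{lem}

\begin{pf}
Let $s_t=\|g_{1:t,i}\|_2$ and $s_0=0$. By (C1),
\[
g_{t,i}^2=s_t^2-s_{t-1}^2\le2s_t(s_t-s_{t-1})\le2\zeta\sqrt{t\,v_{t,i}}\,(s_t-s_{t-1}).
\]
Hence \eqref{eq:rate} gives $\eta_{t,i}g_{t,i}^2\le2\alpha\rho\zeta(s_t-s_{t-1})+r_ug_{t,i}^2/\sqrt t$. Sum over $t$. \qed
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Let $x_t=\theta_t-\theta^*$. We expand two squares, using \eqref{eq:proj} for the first inequality:
\begin{align*}
\|x_{t+1}\|_{1/\eta_t}^2&\le\|x_t-\eta_tm_t\|_{1/\eta_t}^2=\|x_t\|_{1/\eta_t}^2-2\langle m_t,x_t\rangle+\|m_t\|_{\eta_t}^2,\\
0&\le\|x_t-\eta_te_t\|_{1/\eta_t}^2=\|x_t\|_{1/\eta_t}^2-2\langle e_t,x_t\rangle+\|e_t\|_{\eta_t}^2 .
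\end{align*}
Add $\beta_{1t}$ times the second line to the first. By \eqref{eq:split},
\begin{equation}\label{eq:step}
2\langle g_t,x_t\rangle\le\Bigl(\|x_t\|_{1/\eta_t}^2-\|x_{t+1}\|_{1/\eta_t}^2\Bigr)+\beta_{1t}\|x_t\|_{1/\eta_t}^2+\Bigl(\|m_t\|_{\eta_t}^2+\beta_{1t}\|e_t\|_{\eta_t}^2\Bigr).
\end{equation}
By (C2) and $x_{t,i}^2\le D_\infty^2$, the first bracket telescopes in each coordinate:
\[
\sum_{t=1}^T\frac{x_{t,i}^2-x_{t+1,i}^2}{\eta_{t,i}}
\le\frac{x_{1,i}^2}{\eta_{1,i}}+\sum_{t=2}^T\Bigl(\frac1{\eta_{t,i}}-\frac1{\eta_{t-1,i}}\Bigr)x_{t,i}^2
\le\frac{D_\infty^2}{\eta_{T,i}} .
\]
Convexity gives $R(T)\le\sum_t\langle g_t,x_t\rangle$. We sum \eqref{eq:step} over $t$, using $x_{t,i}^2\le D_\infty^2$ for the middle term and Lemma~\ref{lem:1} for the last bracket, and obtain
\begin{equation}\label{eq:generic}
2R(T)\le\sum_{i=1}^d\left(\frac{D_\infty^2}{\eta_{T,i}}+D_\infty^2\sum_{t=1}^T\frac{\beta_{1t}}{\eta_{t,i}}+\frac1{1-\beta_1}\sum_{t=1}^T\eta_{t,i}g_{t,i}^2\right).
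\end{equation}
Lemma~\ref{lem:2} and $\eta_t=\hat\eta_t/\sqrt t$ turn this into \eqref{eq:new}. Finally, $0<1-\beta_1\le1$, and the Cauchy--Schwarz inequality with $\sum_{t\le T}1/t\le1+\log T$ gives $\sum_{t\le T}g_{t,i}^2/\sqrt t\le\sqrt{1+\log T}\,\|g_{1:T,i}^2\|_2$. So each term of \eqref{eq:new} is at most the corresponding term of \eqref{eq:orig}. \qed

\bigskip
\noindent\textbf{Proof of Corollaries~\ref{cor:1} and~\ref{cor:2}.} By the lower bound in \eqref{eq:rate}, the second term of \eqref{eq:new} is at most
\[
\frac{dD_\infty^2}{2r_l(1-\rho)}\sum_{t=1}^T\beta_{1t}\sqrt t .
\]
For $\beta_{1t}=\beta_1\lambda^{t-1}$, the sum is at most $\beta_1\sum_{t\ge1}t\lambda^{t-1}=\beta_1/(1-\lambda)^2$. For $\beta_{1t}=\beta_1/t$, it equals $\beta_1\sum_{t\le T}t^{-1/2}\le2\beta_1\sqrt T$. \qed

\end{document}
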